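\documentclass{amsart}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{ex}{Example}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\K{\mathbf{K}}
\def\P{\mathbf{P}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}
\def\ite{{\rm Int}\,}

\begin{document}

\title[Log-barrier convergence from one inequality]{On log-barrier convergence without convex representation: a proof from one inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the minimization of a smooth convex function on a compact convex set $\K$ described by smooth inequalities $g_j\geq0$, where the $g_j$ need not be concave. Lasserre proved that under Slater's condition and a nondegeneracy condition, stationary points of the log-barrier accumulate only at global minimizers, which are Karush-Kuhn-Tucker points, as the barrier parameter tends to zero. We give a short self-contained proof. The $g_j$ are shown to satisfy a weak form of the gradient inequality for concave functions, and both conclusions then follow from the duality gap computation of convex programming.
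\end{abstract}

\maketitle

\section{Introduction}

Let $f,g_1,\ldots,g_m:\R^n\to\R$ be continuously differentiable, with $f$ convex, and consider the problem
\begin{equation}
\label{pb}
\P:\quad f^*:=\min_{\x\in\K}f(\x),\qquad
\K:=\{\x\in\R^n:\ g_j(\x)\geq0,\ j=1,\ldots,m\}.
\end{equation}
For $\mu>0$, the \emph{log-barrier} of $\P$ is the function
\[
\phi_\mu(\x):=f(\x)-\mu\sum_{j=1}^m\ln g_j(\x)
\]
on the open set where all the $g_j$ are positive. A \emph{stationary point} of $\phi_\mu$ is a point of that set at which $\nabla\phi_\mu$ vanishes.

When the $g_j$ are concave, every stationary point $\x$ satisfies $f(\x)-f^*\leq m\mu$; see e.g. Boyd and Vandenberghe \cite[\S 11.2.2]{boyd}. To see this, multiply the gradient inequality
\begin{equation}
\label{concave}
\langle\nabla g_j(\x),\y-\x\rangle+g_j(\x)\,\geq\,g_j(\y)
\end{equation}
by $\mu/g_j(\x)$, sum over $j$, and use the convexity of $f$.

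When only the set $\K$ is convex, (\ref{concave}) may fail and $\phi_\mu$ may have stationary points that do not minimize it. Lasserre \cite[Theorem 3]{barrier} showed that under Assumption \ref{ass} below, with $\K$ compact, their accumulation points as $\mu\to0$ nevertheless solve $\P$. His proof examines the constraints active at an accumulation point and derives the Karush-Kuhn-Tucker (KKT) conditions there. It then appeals to his earlier theorem \cite{repr} that these conditions imply global optimality.

Later, Dutta and Lalitha \cite{dl} extended \cite{repr} to locally Lipschitz constraints, and Dutta \cite{dutta} extended the barrier result to nonsmooth objectives. Durea and Strugariu \cite{ds} related Lasserre's hypotheses to the Mangasarian-Fromovitz condition and studied a barrier method based on the geometry of $\K$.\footnote{Our account of these three papers relies on their abstracts. The step-by-step comparison in \S\ref{disc} is with \cite{barrier}.}

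\medskip
{\bf Contribution.} We show that the computation for concave $g_j$ already proves Lasserre's theorem, once two constants in (\ref{concave}) are relaxed. For a fixed interior point $\y$ of $\K$, we give $g_j(\x)$ a large coefficient and replace $g_j(\y)$ by a small positive number. The resulting inequality holds on all of $\K$. Summing it gives a single estimate which controls both the objective and the multipliers. No active set, case distinction or theorem on optimality conditions is needed.

\section{Main result}

The hypotheses are those of \cite{barrier}.

\begin{assumption}
\label{ass}
The set $\K$ is convex, and:
\begin{itemize}
\item (Slater) there is a point at which all the $g_j$ are positive;
\item (nondegeneracy) for each $j$, if $\x\in\K$ and $g_j(\x)=0$, then $\nabla g_j(\x)\neq0$.
\end{itemize}
\end{assumption}

We call $\x\in\K$ a \emph{KKT point} of $\P$ if for some $\lambda\in\R^m_+$,
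\[
\nabla f(\x)=\sum_{j=1}^m\lambda_j\nabla g_j(\x),\qquad
\lambda_jg_j(\x)=0,\quad j=1,\ldots,m.
\]
Here is the substitute for (\ref{concave}).

\begin{lem}
\label{lem}
Suppose that $\K$ is compact and Assumption \ref{ass} holds. For every $\y\in\ite\K$ there is an integer $N\geq1$ such that
\begin{equation}
\label{key}
\langle\nabla g_j(\x),\y-\x\rangle+N\,g_j(\x)\,>\,\frac1N
\qquad\forall\,\x\in\K,\quad j=1,\ldots,m.
\end{equation}
\end{lem}

\begin{proof}
Fix $j$. If $\x\in\K$ and $g_j(\x)=0$, then $\x$ minimizes $g_j$ on the convex set $\K$, so the affine function $\z\mapsto\langle\nabla g_j(\x),\z-\x\rangle$ is nonnegative on $\K$. By nondegeneracy it is not constant, so it is positive at the interior point $\y$.

Hence at each $\x\in\K$, whether $g_j(\x)$ is zero or positive, the inequality in (\ref{key}) holds for large $N$. The subsets of $\K$ on which it holds for $N=1,2,\ldots$ thus cover $\K$. They are open in $\K$, and they increase with $N$ because $g_j\geq0$ on $\K$. By compactness they equal $\K$ for all large $N$. Take $N$ large enough for every $j$.
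\end{proof}

\begin{thm}[Lasserre \cite{barrier}]
\label{main}
Suppose that $\K$ is compact and Assumption \ref{ass} holds. Let $\mu_k>0$ tend to $0$, and let $\x_k$ be any stationary point of $\phi_{\mu_k}$. Then each accumulation point $\x^*$ of $(\x_k)$ minimizes $f$ on $\K$ and is a KKT point of $\P$.
\end{thm}

\begin{proof}
We may assume that $\x_k\to\x^*\in\K$. With $\lambda_{kj}:=\mu_k/g_j(\x_k)>0$, we have
\begin{equation}
\label{stat}
\nabla f(\x_k)=\sum_{j=1}^m\lambda_{kj}\nabla g_j(\x_k),\qquad
\lambda_{kj}\,g_j(\x_k)=\mu_k,\quad j=1,\ldots,m.
\end{equation}
Let $\y\in\ite\K$ and take $N$ from Lemma \ref{lem}. Multiply (\ref{key}) at $\x_k$ by $\lambda_{kj}$ and sum over $j$. By (\ref{stat}) and the convexity of $f$,
\begin{equation}
\label{gap}
\frac1N\sum_{j=1}^m\lambda_{kj}-Nm\mu_k\;\leq\;
\langle\nabla f(\x_k),\y-\x_k\rangle\;\leq\;f(\y)-f(\x_k).
\end{equation}
Dropping the nonnegative sum and letting $k\to\infty$ gives $f(\x^*)\leq f(\y)$. The interior of the convex set $\K$ is nonempty by Slater's condition, hence dense in $\K$. So $\x^*$ minimizes $f$ on $\K$.

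For any one $\y$, (\ref{gap}) also shows that the vectors $(\lambda_{k1},\ldots,\lambda_{km})\in\R^m_+$ are bounded. Along a subsequence on which they converge, (\ref{stat}) tends to the KKT conditions at $\x^*$.
\end{proof}

In \cite{barrier} the KKT conclusion is stated for $\nabla f(\x^*)\neq0$, the other case being trivial. It is also shown there that stationary points exist for every $\mu>0$, which one can see as follows. The continuous function $e^{-f/\mu}g_1\cdots g_m$ attains its maximum on $\K$. By Slater's condition this maximum is positive, so it is attained in the open set where all the $g_j$ are positive. On that set the function equals $e^{-\phi_\mu/\mu}$, so any maximizer is a stationary point of $\phi_\mu$.

\subsection{Discussion}
\label{disc}
The proof in \cite{barrier} distinguishes two cases, according to whether some constraint is active at $\x^*$. If one is, it splits the stationarity equation into active and inactive parts and estimates each for large $k$. It then constructs limiting multipliers and obtains optimality from \cite{repr}. One can also argue by verifying the Mangasarian-Fromovitz condition at $\x^*$ and excluding unbounded multipliers by the usual normalization. This still requires a local analysis at $\x^*$, followed by a proof that KKT points are optimal.

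Here those steps are replaced by the covering argument in Lemma \ref{lem}, which involves neither $f$ nor the barrier nor the sequence. Optimality comes directly from (\ref{gap}), without bounding the multipliers or taking their limit. Moreover, (\ref{gap}) is not an asymptotic statement. Given $\epsilon>0$, choose $\y\in\ite\K$ with $f(\y)\leq f^*+\epsilon$ and the corresponding $N$. Then for every $\mu>0$ and every stationary point $\x$ of $\phi_\mu$,
\begin{equation}
\label{uniform}
f(\x)-f^*\,\leq\,\epsilon+Nm\mu.
\end{equation}

The separate ingredients are known. The first paragraph of the proof of Lemma \ref{lem} is Lasserre's observation \cite{repr,barrier}, and the same boundary inequality underlies his certificates of convexity \cite{cert}. The second paragraph is the compactness device familiar from the Finsler-Debreu lemma on quadratic forms \cite{debreu}. For concave $g_j$, bounding multipliers by applying (\ref{concave}) at a Slater point is classical; see e.g. Hinder and Ye \cite{hy} for its use with the log-barrier. What we add is the global inequality (\ref{key}) and the resulting reduction of Theorem \ref{main} to the computation for concave constraints.

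That computation needs neither exact stationarity nor a differentiable objective, so it also applies in the nonsmooth setting considered in \cite{dutta}. Let $f:\R^n\to\R$ be convex, let $\x_k\in\K$ and $\lambda_{kj}\geq0$, and let $\mathbf{s}_k$ be a subgradient of $f$ at $\x_k$. Suppose that
\[
\rho_k:=\Big\|\mathbf{s}_k-\sum_{j}\lambda_{kj}\nabla g_j(\x_k)\Big\|\to0,
\qquad \delta_k:=\sum_{j}\lambda_{kj}\,g_j(\x_k)\to0.
\]
Summing (\ref{key}) now gives
\[
\frac1N\sum_{j}\lambda_{kj}-N\delta_k-\rho_k\,{\rm diam}\,\K\;\leq\;f(\y)-f(\x_k).
\]
As before, the multipliers are bounded and every accumulation point of $(\x_k)$ minimizes $f$ on $\K$.

\begin{ex}
In \cite[Example 1]{barrier}, the convex set $\K\subset\R^2$ is described by the single function $g(\x)=3+2(x_1^2-x_2^2)-\|\x\|^4$, which is not even quasiconcave on $\K$. For $\y=0$,
\[
\langle\nabla g(\x),\y-\x\rangle+2g(\x)=6+2\|\x\|^4,
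\]
so (\ref{key}) holds with $N=2$.
\end{ex}

\begin{ex}
The constant $N$ in (\ref{uniform}) must depend on the representation of $\K$. Let $n=m=1$, $f(x)=x$ and $g(x)=x(1-x)e^{cx}$ with $c>0$. Then $\K=[0,1]$ and Assumption \ref{ass} holds for every $c$. For $\mu=1/c$ the point $x=1/2$ is stationary, and $f(x)-f^*=1/2$ however large $c$ is.
\end{ex}

\end{document}
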